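# Normalizing Transformations for Exponentially Many Genes in Distribution-Free Multigroup Shift Models

Claude

*Autonomous unpublished manuscript*

Gene selection rules are usually analyzed under normality, but the central limit theorem is too coarse to justify this when genes greatly outnumber arrays. We show that randomized preprocessing can produce normality. Consider $M$ independent genes and a fixed number of groups, the smallest of size $m$. Each gene has its own unknown error law, shared by its groups. If $\log M=o(m)$, a single transformation returns estimated effects and variances for all genes such that, up to vanishing total variation, the estimates are jointly normal about the true effects given the variances. No moment or smoothness condition is needed, and for each fixed error law the variance is asymptotically at most the inverse Fisher information. In balanced designs, neither the growth condition nor the information bound can be improved. With finite variances, inflation by a factor $1+\varepsilon$ gives an error per gene of at most $C\varepsilon^{-1}\exp(-c\varepsilon^5m)$. Thus the misclassification risk of every normal-theory rule can be reproduced without normality, at a slightly inflated variance. We also consider balanced designs with independent errors that have known bounds on size and variance but need not share a law. For $\varepsilon$ between a multiple of $m^{-1/3}$ and a small constant, the best possible error is then $\exp\{-\Theta(m\varepsilon^3\log(1/\varepsilon))\}$.

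KEY WORDS: Bernoulli factory; Deficiency; Fisher information; Heavy tails; Misclassification; Preprocessing; Signed kernel.

## 1. INTRODUCTION

A microarray experiment measures a great many genes on comparatively few tissue samples. The measurements for each gene are usually reduced to differences between group means, and these differences are treated as normal with known variance. Much of the sharp theory of gene selection starts from this point (Bogdan, Chakrabarti, Frommlet, and Ghosh 2011; Abraham, Castillo, and Roquain 2024). Selection takes place far out in the tails, however, where the normal approximation is poorest.

Ishwaran and Rao (2005) addressed this tension by separating the model for the data from the model used for inference. Their data follow a distribution-free ANOVA model with gene-specific variances, and preprocessing steps prepare the data for a normal spike and slab hierarchy. The separation is incomplete. Their oracle risk theorem assumes normal errors, and their distribution-free limit theorems treat one gene at a time.

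This leads us to ask how much preprocessing can accomplish. Can it make the normal model true, for all genes at once, with almost no loss of precision? If so, every normal-theory guarantee for a bounded loss becomes distribution-free.

### 1.1 Normal Theory for Nonnormal Data

Under moment conditions, normal calibration of $M$ $t$-statistics based on $m$ observations each is valid when $\log M=o(m^{1/3})$. The bootstrap extends this to $\log M=o(m^{1/2})$ (Fan, Hall, and Yao 2007; Liu and Shao 2014). Chen, Deb, and Ignatiadis (2026) bounded the effect of normal approximation on empirical Bayes regret for sub-Gaussian data. These results concern particular procedures. Group invariance gives exact null calibration (see, e.g., Ignatiadis and Roquain 2026), but does not supply a normal likelihood under the alternative.

Robust mean estimators have normal-type deviation bounds under a finite variance (Catoni 2012; Lee and Valiant 2022; van Parys and Zwart 2026). These are bounds on tail probabilities and do not identify the law of the estimator. Adaptive estimators reach the Fisher information bound without knowledge of the error law (Stein 1956; Beran 1974; Stone 1975), but their normality is a weak limit for a single gene.

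Our question is one of deficiency in the sense of Le Cam (1964). The closest work is that of Lou, Bresler, and Pananjady (2024). They transformed one observation from certain known location families by constructing a signed kernel and keeping its positive part. To turn a Laplace observation into a normal one with error $\delta$, their method inflates the variance by a factor of order $\log(1/\delta)$. Lou, Bresler, and Pananjady (2025) treated nonlinear functions of a normal mean. We also use a signed kernel. Here, however, the error law is unknown, and the inflation factor tends to 1 even when $\delta$ is nearly exponentially small in the sample size.

### 1.2 Contributions and Outline of the Article

Section 2 describes the model and the preprocessing steps. Sections 3–5 state the results, Section 6 discusses their scope, and the Appendix contains the proofs. The main findings are as follows.

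1. In the shift model with independent genes and $\log M=o(m)$, the whole array can be made normal at the information bound, with no knowledge of the error laws (Thm. 1).

2. With finite but unknown variances, there is an explicit finite-sample bound, uniform over all error laws (Thm. 2).

3. In balanced designs, the information bound and the condition $\log M=o(m)$ are both best possible (Thm. 3).

4. Over weakly compact classes of error laws, the entire misclassification risk function of every normal-theory rule can be reproduced. Under a variance bound, normal errors are least favorable up to a vanishing inflation of the variance (Corollary 1).

5. For bounded errors in balanced designs, we find the exact order of the logarithm of the best attainable error (Thm. 4). An error smaller than every power of $m$ is possible if and only if the effective number of observations sacrificed is of larger order than $m^{2/3}$.

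## 2. NORMALIZING TRANSFORMATIONS FOR MULTIGROUP DATA

### 2.1 Multigroup Shift Models

There are $g\ge2$ groups, with $g$ fixed, and group $g$ is the baseline. Array $i$ has group label $\mathscr G_i$. The group sizes are $n_1,\ldots,n_g$, and $m=\min_kn_k$. The expression values are

$$
Y_{i,j}=\theta_j+\sum_{k=1}^{g-1}\beta_{k,j}\,\mathbb I\{\mathscr G_i=k\}+e_{i,j},\qquad j=1,\ldots,M. \tag{1}
$$

All errors are independent. Except in Section 5, the errors of gene $j$ have a common law $F_j$, which is unknown and may vary with $j$. Put $\boldsymbol\beta_j=(\beta_{1,j},\ldots,\beta_{g-1,j})^t$ and

$$
\boldsymbol\Omega=\operatorname{diag}(1/n_1,\ldots,1/n_{g-1})+\mathbf 1\mathbf 1^t/n_g .
$$

If $F_j=\mathrm N(0,v)$, the least squares estimator of $\boldsymbol\beta_j$ has law $\mathrm N(\boldsymbol\beta_j,v\boldsymbol\Omega)$.

A *normalizing transformation* is a randomized map from the data of gene $j$ to a pair $(\tau_j,\mathbf Z_j)$, where $0<\tau_j\le\infty$. Its *error* is the total variation distance between the laws of

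$$
(\tau_j,\mathbf Z_j)\quad\text{and}\quad(\tau_j,\ \boldsymbol\beta_j+\tau_j\boldsymbol\Omega^{1/2}\mathbf G_j), \tag{2}
$$

where $\mathbf G_j$ is standard normal and independent of $\tau_j$. The value $\tau_j=\infty$ means that no estimate is offered, and both second coordinates are then set to $\mathbf 0$. Genes are processed independently, so the corresponding distance for the whole array is at most the sum of the $M$ errors.

When $\tau_j^2\le v$, we may add independent $\mathrm N(\mathbf 0,(v-\tau_j^2)\boldsymbol\Omega)$ noise. We call this *padding* to variance $v$. The distance of the padded statistic from $\mathrm N(\boldsymbol\beta_j,v\boldsymbol\Omega)$ is at most the error plus $\mathbb P\{\tau_j^2>v\}$.

Our transformations have three steps.

- **(P1)** A small pilot sample is used to center each group and to choose a periodic score function. The score defines a location functional.
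- **(P2)** The remaining observations are converted into bounded pseudo-observations that are exactly unbiased for this functional.
- **(P3)** The pseudo-observations are converted into one nearly normal variable with the same mean.

The functional differs from the group location by an unknown offset. The offset is the same in every group, so it cancels exactly when the baseline is subtracted.

### 2.2 Unbiased Pseudo-Observations (Step P2)

Our functionals are analytic functions of finitely many trigonometric moments. The following lemma removes all bias from their estimation. It is a multivariate form of a construction of Nacu and Peres (2005).

**Lemma 1.** Let $h$ be real analytic near $\mathbf 0\in\mathbb R^d$. There are constants $r_0>0$ and $H<\infty$ and a randomized sequential algorithm with the following property. Given iid vectors in $[-2,2]^d$ whose mean satisfies $\|\mathbf w\|_\infty\le r_0$, it reads $T$ of them and returns $\widehat h$, where

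$$
\mathbb E\widehat h=h(\mathbf w),\qquad|\widehat h|\le H,\qquad\mathbb E\exp(T/H)\le2 .
$$

### 2.3 A Signed Normal Kernel (Step P3)

Let $V_1,V_2,\ldots$ be independent with common mean $u$ and $\mathbb EV_i^2\le1$. Let $N$ be an independent Poisson variable with mean $\lambda$, and put $a_i=V_i/\sqrt\lambda$. Write $\phi_v$ for the $\mathrm N(0,v)$ density. For $0<\gamma\le1$, define

$$
q(y)=\prod_{i=1}^N\Big(1-a_i\frac{d}{dy}\Big)\phi_{1+2\gamma}(y). \tag{3}
$$

Its Laplace transform is $e^{(1+2\gamma)z^2/2}\prod_{i\le N}(1+a_iz)$, and

$$
\mathbb E\prod_{i\le N}(1+a_iz)=\exp(\sqrt\lambda\,uz). \tag{4}
$$

Thus $q$ averages exactly to a normal density, whatever the laws of the $V_i$. Products of this kind appear in McLeish's (1974) central limit theorem, and (4) is the Poisson estimator used in exact simulation (Beskos, Papaspiliopoulos, Roberts, and Fearnhead 2006). The difficulty is that $q$ takes negative values. The next lemma controls them.

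**Lemma 2.** For real $b_1,\ldots,b_N$, let $f$ be the product of a polynomial and a normal density determined by

$$
\int e^{zw}f(w)\,dw=e^{z^2/2}\prod_i(1+b_iz)\exp(-b_iz+b_i^2z^2/2).
$$

Suppose that $R\ge1$, $\max|b_i|\le1/(2R)$, and $\sum|b_i|^3\le1/(32R)$. Then

$$
f(w)\ge e^{-w^2}/7\quad(|w|\le R/2),\qquad|f(w)|\le e^{-R|w|/6}\quad(|w|\ge R/2).
$$

**Lemma 3.** In the setting of (3), suppose also that $\mathbb E|V_i|^3\le\kappa$ and $|V_i|\le\kappa/\gamma$. Draw $S$ from the density proportional to $\max(q,0)$. Then the total variation distance of $S/\sqrt\lambda$ from $\mathrm N(u,(1+2\gamma)/\lambda)$ is at most

$$
C\gamma^{-1/4}\exp(-c\lambda\gamma^3/\kappa^2),
$$

where $c,C>0$ are absolute constants.

## 3. NORMALITY AT THE INFORMATION BOUND

Following Huber (1964), define the Fisher information of an arbitrary law by

$$
I(F)=\sup_\psi\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF},
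$$

where $\psi$ ranges over compactly supported $C^1$ functions with $\int\psi^2dF>0$. This equals $\int f'^2/f$ when $F$ has an absolutely continuous density $f$, and is infinite otherwise. Always $I(F)>0$ and $1/I(F)\le\operatorname{var}(F)$.

**Theorem 1.** Assume model (1), with $m\to\infty$ and $\log M=o(m)$. Put $\delta_m=\exp[-\{m\log(mM)\}^{1/2}]$. There is a sequence of normalizing transformations, not depending on the error laws, with the following properties.

(a) For all large $m$, the error is at most $\delta_m$ for every $F_j$, $\theta_j$, and $\boldsymbol\beta_j$.

(b) Let $\mathscr F$ be any weakly compact set of laws. Let $v$ be any weakly continuous function on $\mathscr F$ with $v(F)>1/I(F)$. For all large $m$,

$$
\mathbb P\{\tau_j^2>v(F_j)\}\le\delta_m
$$

for every $F_j\in\mathscr F$, $\theta_j$, and $\boldsymbol\beta_j$.

Because $M^a\delta_m\to0$ for every $a$, both conclusions hold for all genes simultaneously. Taking $\mathscr F$ to be a single law shows that $\tau_j^2$ is asymptotically at most $1/I(F_j)$. For example, standard Cauchy errors become normal errors with variance arbitrarily close to 2. Another compact class consists of all laws with mean 0 and variance at most $\sigma_0^2$. For this class any constant $v>\sigma_0^2$ is allowed.

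### 3.1 Finite Samples and Unknown Variances

If the variance replaces the information bound as the target, a single sine score suffices and the rate is explicit.

**Theorem 2.** Assume model (1), where $F_j$ has finite unknown variance $\sigma_j^2$. For every $\sigma_0>0$ and $0<\varepsilon\le1$, there is a normalizing transformation for which both the error and

$$
\mathbb P\{\tau_j^2>(1+\varepsilon)\max(\sigma_j^2,\sigma_0^2)\}
$$

are at most $C\varepsilon^{-1}\exp(-c\varepsilon^5m)$. The constants $c,C>0$ depend only on $g$.

The floor $\sigma_0$ may be arbitrarily small and does not affect the bound. The vectors $\mathbf Z_j/\tau_j$ then follow an equal variance normal model, up to the stated error. Their means have exactly the zeros and signs of $\boldsymbol\beta_j$. When $\sigma_j\ge\sigma_0$, the signal-to-noise ratio falls by a factor of at most $\sqrt{1+\varepsilon}$. This meets the aim of the variance stabilizing step of Ishwaran and Rao (2005), and it supplies normality as well.

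*Remark 1.* Bahadur and Savage (1956) showed that nontrivial distribution-free inference for a mean is impossible. There is no conflict, because in a shift model $\boldsymbol\beta_j$ is also a difference of robust location functionals.

### 3.2 Limits to Normalization

**Theorem 3.** Assume model (1), with all group sizes equal to $m\to\infty$.

(a) Let $F$ be known, with $I(F)<\infty$, and let $0<v<1/I(F)$. No randomized statistic for a gene with error law $F$ is within $o(1)$ of $\mathrm N(\boldsymbol\beta,v\boldsymbol\Omega)$ in total variation, uniformly in $\theta$ and $\boldsymbol\beta$.

(b) Suppose that $\limsup(\log M)/m>0$. There is an $\varepsilon>0$ such that, for any randomized maps of the whole array, the worst-case total variation distance from $\bigotimes_j\mathrm N(\boldsymbol\beta_j,(1+\varepsilon)\boldsymbol\Omega)$ has upper limit 1. The worst case is over all effects and all error laws with mean 0 and variance 1.

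By padding, part (b) shows that the simultaneous conclusion of Theorem 1 holds in balanced designs if and only if $\log M=o(m)$. Sharing information across genes cannot extend this range.

## 4. MISCLASSIFICATION RISK WITHOUT NORMALITY

A selection rule $d$ declares each $\beta_{k,j}$ to be zero or nonzero. Its total risk is the expected number of wrong declarations. Let $\mathscr R(d,\boldsymbol\beta;v)$ be this risk when $d$ is applied to independent vectors $\mathbf Z_j\sim\mathrm N(\boldsymbol\beta_j,v\boldsymbol\Omega)$. The rule may use all genes together, as spike and slab and false discovery rate rules do.

**Corollary 1.** Assume model (1).

(a) Let $m\to\infty$ and $\log M=o(m)$. Suppose that all $F_j$ lie in a weakly compact set $\mathscr F$, and let $v>\sup_{\mathscr F}1/I(F)$. Transform as in Theorem 1 and pad to $v$. Then $d$ has total risk $\mathscr R(d,\boldsymbol\beta;v)+o(1)$, uniformly over rules, parameters, and error laws.

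(b) Suppose that all $\sigma_j\le\sigma_0$, and that $m\ge2$ and

$$
\varepsilon=C_1\{\log(mM)/m\}^{1/5}\le1,
$$

where $C_1$ is a sufficiently large constant depending on $g$. Transform as in Theorem 2 and pad to $(1+\varepsilon)\sigma_0^2$. Then the total risk of every $d$ is within $1/(mM)$ of $\mathscr R(d,\boldsymbol\beta;(1+\varepsilon)\sigma_0^2)$.

(c) Under the conditions of (b), fix any set of effect arrays $\boldsymbol\beta$. Let $\mathscr R_{\mathrm N}(v)$ be the normal minimax risk over this set. Let $\mathscr R_*$ be the minimax risk when the $\theta_j$ and the error laws, with variances at most $\sigma_0^2$, are also unknown. Then

$$
\mathscr R_{\mathrm N}(\sigma_0^2)\le\mathscr R_*\le\mathscr R_{\mathrm N}((1+\varepsilon)\sigma_0^2)+1/(mM).
$$

These remainders apply to the total number of mistakes, with no division by $M$. They are therefore informative even when only one gene is differentially expressed.

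*Remark 2.* Least squares has no such property. Take two groups of size $m$ and Student errors with 5 degrees of freedom, so that the fourth moment is finite. Lévy's inequality shows that a null $Z$-statistic exceeds $t\ge1$ in absolute value with probability at least $cm^{-3/2}t^{-5}$. At the cutoff $t=\sqrt{2\log M}$, the expected number of false detections among $M$ null genes diverges once $M\ge m^2$. For the standardized transformed data it tends to 0 whenever $M\to\infty$ and $\log M=o(m)$.

## 5. THE PRICE OF NORMALITY

We now ask how much precision must be exchanged for a given accuracy. In this section the errors need not share a law, even within a group. They are independent with mean 0, variance at most $\sigma^2$, and absolute value at most $B\sigma$. Here $\sigma$ and $B\ge2$ are known, and all groups have size $m$. For one gene, define

$$
\delta^*(m,\varepsilon)=\inf_{\mathbf Z}\ \sup\ d_{\mathrm{TV}}\big\{\mathscr L(\mathbf Z),\ \mathrm N(\boldsymbol\beta,(1+\varepsilon)\sigma^2\boldsymbol\Omega)\big\}.
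$$

The infimum is over all randomized statistics. The supremum is over $\theta$, $\boldsymbol\beta$, and the permitted error laws.

**Theorem 4.** There are positive constants $c,C,C_0,\varepsilon_0$, depending only on $B$ and $g$, such that for $C_0m^{-1/3}\le\varepsilon\le\varepsilon_0$,

$$
\exp\{-Cm\varepsilon^3\log(1/\varepsilon)\}\le\delta^*(m,\varepsilon)\le\exp\{-cm\varepsilon^3\log(1/\varepsilon)\}.
$$

Padding shows that $\delta^*$ is nonincreasing in $\varepsilon$. Hence $\delta^*$ is smaller than every power of $m$ if and only if $\varepsilon m^{1/3}\to\infty$. Inflation by $1+\varepsilon$ amounts to giving up about $\varepsilon m$ observations, so the critical sacrifice is of order $m^{2/3}$.

The cube arises from skewness. A transformation must cancel the third cumulant of the data while adding very little variance, and no probability law can do this exactly. The logarithm is gained by repairing the negative part of the signed kernel without changing its low-order moments.

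## 6. DISCUSSION

The normal model for gene selection can be obtained by preprocessing, without being assumed. In the shift model this is possible for any subexponential number of genes, at a variance that asymptotically cannot be lowered. Although we emphasized misclassification, the total variation bounds apply equally to false discovery rates, rankings, and coverage probabilities.

There are several limitations. The transformations are randomized and their constants have not been optimized, so we make no claim about their performance with 20 or 30 arrays per group. Theorems 1 and 2 require the groups of a gene to share an error law. Ishwaran and Rao (2005) did not require this, and Theorem 4 removes it only for bounded errors. If genes are dependent, the bounds for each gene remain valid, but the joint statements need not hold. Finally, we do not claim that the exponent 5 in Theorem 2 is sharp.

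## APPENDIX: PROOFS

Positive constants $c,C$ may change from line to line. We omit the gene index and put $\mu_k=\theta+\beta_k$, with $\beta_g=0$. For real $x$, let

$$
r(x)=\log(1+\mathrm ix)-\mathrm ix-x^2/2 .
$$

Then $\operatorname{Re}r(x)\le0$. Also $|r(x)|\le|x|^3/3$, because $r'(x)=-\mathrm ix^2/(1+\mathrm ix)$.

### Proof of Lemma 1

We use Theorem 2 and Proposition 21 of Nacu and Peres (2005). These state that if $\varphi$ is real analytic from a closed interval in $(0,1)$ into $(0,1)$, then a $\varphi(p)$-coin can be simulated from $p$-coins. The number of tosses has exponential tails, uniformly on the interval.

Write $h(\mathbf w)=\sum_\alpha c_\alpha\mathbf w^\alpha$, and choose $D\ge1$ with $|c_\alpha|\le C(D/2)^{|\alpha|}$. Put $r_0=1/(2D)$. Coordinate $l$ of an input vector yields a coin with success probability $p=1/2+w_l/4$. The cited result, with $\varphi(p)=1/2+2D(p-1/2)$, gives a random sign with mean $Dw_l$.

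Draw a multi-index $\alpha$ with probability $2^{-|\alpha|-d}$. Generate $\alpha_l$ independent signs of type $l$ for each $l$, and return their product times $2^{|\alpha|+d}D^{-|\alpha|}c_\alpha$. This is bounded and has mean $h(\mathbf w)$. The number of signs and their independent costs have uniform exponential tails. Hence so does $T$, and $H$ can be chosen as required.

### Proof of Lemma 2

Write the Laplace transform of $f$ as $e^{\Lambda(z)}$. Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=1$. For real $|s|\le R$, put $b_i'=b_i/(1+b_is)$. Then $\sum|b_i'|^3\le1/(4R)$ and $\Lambda'''(s)=2\sum b_i'^3$. Thus $1/2\le\Lambda''(s)\le3/2$. Inversion along $\operatorname{Re}z=s$ gives

$$
f(w)=\frac{e^{\Lambda(s)-sw}}{2\pi}\int\exp\Big\{\mathrm it(\Lambda'(s)-w)-\Lambda''(s)t^2/2+\sum_ir(b_i't)\Big\}\,dt. \tag{A.1}
$$

Hence $|f(w)|\le\exp(3s^2/4-sw)$. Taking $s=\operatorname{sign}(w)R/3$ proves the tail bound.

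If $|w|\le R/2$, choose $s\in[-R,R]$ with $\Lambda'(s)=w$. Use $|e^z-1|\le|z|$ for $\operatorname{Re}z\le0$, and $\mathbb E|\mathrm N(0,1)|^3<1.6$. Then (A.1) equals $e^{\Lambda(s)-sw}\{2\pi\Lambda''(s)\}^{-1/2}(1+\vartheta)$, where

$$
|\vartheta|\le\frac{1.6\sum|b_i'|^3}{3\Lambda''(s)^{3/2}}<\frac12 .
$$

Since $\Lambda(s)-sw\ge s^2/4-sw\ge-w^2$, the lower bound follows.

### Proof of Lemma 3

The Fourier transform of $q$ has second absolute moment at most $e^{-2\gamma t^2}$. Fubini's theorem and (4) therefore give $\mathbb Eq(y)=\phi_{1+2\gamma}(y-y_0)$, where $y_0=\sqrt\lambda\,u$. Because $\int q=1$, the normalized positive part is within $2\int q_-$ of $q$ in $L_1$. It suffices to bound $\mathbb E\int q_-$.

Put $K=\lambda\gamma^3/\kappa^2$ and $R=\sqrt K/64$. We may assume that $R\ge1$. Let $A_1=\sum a_i$ and $A_2=\sum a_i^2$, and define

$$
\mathscr E=\Big\{A_2\le1+\gamma,\ \sum|a_i|^3\le2\kappa/\sqrt\lambda\Big\}.
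$$

We have $\mathbb EV_i^4\le\kappa^2/\gamma$. Apply Chernoff's bound to the Poisson sums $\sum V_i^2$ and $\sum|V_i|^3$, with parameters $\gamma^2/(2\kappa^2)$ and $\gamma^3/\kappa^3$. This gives $\mathbb P(\mathscr E^c)\le2e^{-K/4}$.

On $\mathscr E$, Lemma 2 applies with $b_i=a_i/\sqrt\gamma$. Comparing Laplace transforms shows that $q$ is the convolution of $\gamma^{-1/2}f((\cdot-A_1)/\sqrt\gamma)$ with $\mathrm N(0,1+\gamma-A_2)$. Therefore $\int q_-\le\int f_-\le12e^{-R^2/12}$.

To handle $\mathscr E^c$, apply Plancherel's identity with $s=\pm1$:

$$
\begin{aligned}
\mathbb E\int e^{2s(y-y_0)}q(y)^2dy
&=\frac{e^{-2sy_0}}{2\pi}\int e^{(1+2\gamma)(1-t^2)}\,\mathbb E\prod_{i\le N}\{1+2sa_i+(1+t^2)a_i^2\}\,dt\\
&\le\frac{e^{2+2\gamma}}{2\pi}\int e^{-2\gamma t^2}dt .
\end{aligned}
$$

The Cauchy–Schwarz inequality with weight $\cosh 2(y-y_0)$ gives $\mathbb E\|q\|_1^2\le C\gamma^{-1/2}$. Thus $\mathscr E^c$ contributes at most $C\gamma^{-1/4}e^{-K/8}$, which proves the lemma.

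### Counting Observations

In the next two proofs, each $V_i$ uses $1+\xi_iT_i$ fresh observations. Here $\xi_i$ is Bernoulli$(p)$, independent of $T_i$, and $\mathbb Ee^{T_i/H}\le2$. With an infinite supply of observations, the $V_i$ are iid. Chernoff's bound gives

$$
\mathbb P\Big\{\sum_{i\le N}(1+\xi_iT_i)>(1+\gamma+2pH)\lambda\Big\}\le e^{-\lambda\gamma^2/3}+e^{-\lambda p}. \tag{A.2}
$$

If the actual sample runs out, we return an arbitrary value. When at least $(1+\gamma+2pH)\lambda$ observations are available, this adds at most (A.2) to the error.

### Proof of Theorem 1

Let $d_L$ be the Lévy metric. It metrizes weak convergence, is translation invariant, and is bounded by the Kolmogorov distance. If $X\sim P$, let $P^t$ be the law of $X-t$.

*A local construction.* Fix a law $P_0$ and a number $v>1/I(P_0)$. We claim that there are $\rho,\gamma,c,C>0$ and a functional $u$ on the ball $d_L(P,P_0)<\rho$ with two properties.

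(i) If $P$ and $P^t$ both lie in the ball, then $u(P^t)=u(P)-t$.

(ii) There is a randomized function of $\lceil(1-\gamma)n\rceil$ draws from $P$ that is within $Ce^{-cn}$ of $\mathrm N(u(P),v/n)$, for every $P$ in the ball.

Choose $\psi$ in the definition of $I(P_0)$ with $\int\psi^2dP_0<v(\int\psi'dP_0)^2$. Extend it periodically with a large period. By dominated convergence the inequality persists. Fejér's theorem then lets us replace $\psi$ by a trigonometric polynomial. (Compare Feuerverger and McDunnough 1981.) After centering and rescaling,

$$
\int\psi\,dP_0=0,\qquad\int\psi'dP_0=1,\qquad\int\psi^2dP_0<v'<v
$$

for some $v'$.

List the sines and cosines at the frequencies of $\psi$, centered at their $P_0$-means. Let $\mathbf w=\mathbf w(P)$ be the vector of their $P$-means. We can write

$$
\int\psi(x-t)\,dP(x)=\Psi(t,\mathbf w),
$$

where $\Psi$ is analytic, $\Psi(0,\mathbf 0)=0$, and $\partial_t\Psi(0,\mathbf 0)=-1$. There is a $t_0>0$ such that, for small $\mathbf w$, the function $\Psi(\cdot,\mathbf w)$ is strictly decreasing on $[-2t_0,2t_0]$ and has a zero $u\in[-t_0,t_0]$. By the implicit function theorem, $u$ is analytic in $\mathbf w$.

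If $P$ and $P^t$ lie in the ball, then $d_L(P_0,P_0^t)<2\rho$. For small $\rho$ this forces $|t|\le t_0$. Uniqueness of the zero gives (i).

Since $\Psi(0,\mathbf w)=-u\int_0^1\partial_t\Psi(xu,\mathbf w)\,dx$, we have

$$
u=\Psi(0,\mathbf w)\{1+h(\mathbf w)\},
$$

with $h$ analytic and $h(\mathbf 0)=0$. Fix an integer $\ell$. Let $\bar\psi$ average $\psi$ over $\ell$ observations, and let $\bar h$ average $\ell$ copies of the estimator in Lemma 1. Using independent ingredients, put

$$
V=\psi(X)+p^{-1}\xi\,\bar\psi\,\bar h,\qquad\xi\sim\text{Bernoulli}(p),\quad p=\ell^{-3/2}.
$$

Then $V$ is bounded and $\mathbb EV=u$.

Take $\rho$ so small that $\|\mathbf w\|_\infty\le\min(r_0,\ell^{-1/2})$. Then $\mathbb E\bar\psi^2$ and $\mathbb E\bar h^2$ are at most $C/\ell$, with $C$ independent of $\ell$. The second term of $V$ therefore has second moment $O(\ell^{-1/2})$. By Jensen's inequality, its cost satisfies the condition of (A.2) with $H=O(\ell)$, so $pH=O(\ell^{-1/2})$.

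Choose $\ell$ large and then $\gamma,\rho$ small. With $\lambda=(1-\gamma)n/(1+\gamma+2pH)$, we obtain $\mathbb EV^2\le v'$ and $v'(1+2\gamma)/\lambda\le v/n$ throughout the ball. Apply Lemma 3 to copies of $V/\sqrt{v'}$, rescale, and pad. Together with (A.2), this proves (ii).

*Choosing a local construction.* For each rational $v>0$, the balls of radius $\rho/4$ just obtained cover $\{F:1/I(F)<v\}$. The space of laws is separable, so countably many of them suffice. Enumerate the resulting constructions, over all rational $v$, as $(P_a,v_a,\rho_a,\gamma_a,u_a)$, $a\ge1$.

Fix $A$, and let $\rho_*$ and $\gamma_*$ be the minima of $\rho_a$ and $\gamma_a$ over $a\le A$. Let $\widehat Q_k$ be the empirical law of a pilot sample of size $\lfloor\gamma_*n_k\rfloor$ from group $k$. Call $a\le A$ *eligible* if there are rational numbers $t_1,\ldots,t_g$ with

$$
d_L(\widehat Q_k^{\,t_k},P_a)<\rho_a/2\quad\text{for all }k .
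$$

If no index is eligible, put $\tau=\infty$. Otherwise choose an eligible index with least $v_a$, and put $\tau^2=v_a$. Ties and the $t_k$ are settled by a fixed enumeration. In group $k$, subtract $t_k$ from the remaining observations, apply (ii) with $n=n_k$, and add $t_k$ back. Let $\mathbf Z$ be the differences of these outputs from the baseline output.

By the Dvoretzky–Kiefer–Wolfowitz inequality, every $\widehat Q_k$ is within $\rho_*/4$ of its population law, except with probability exponentially small in $m$, uniformly in $F$. Condition on such a pilot sample. If $a$ is chosen, all the laws $F^{t_k-\mu_k}$ lie in its ball. The outputs are then independent and exponentially close to normal variables with variances $\tau^2/n_k$ and means

$$
\mu_k+\{t_k-\mu_k+u_a(F^{t_k-\mu_k})\}.
$$

By (i), the term in braces does not depend on $k$. Thus the error, including the probability of a bad pilot sample, is at most $C_Ae^{-c_Am}$ for all $F$.

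Because $\log(1/\delta_m)=o(m)$, we can let $A\to\infty$ so slowly that this bound is eventually at most $\delta_m$. This proves (a).

For (b), the sets $\{F\in\mathscr F:d_L(F,P_a)<\rho_a/4,\ v_a<v(F)\}$ form an open cover of $\mathscr F$. Take a finite subcover. Eventually all its indices are at most $A$. On a good pilot sample, any such index whose set contains $F$ is eligible, as is seen by taking $t_k$ close to $\mu_k$. Hence $\tau^2<v(F)$.

### Proof of Theorem 2

Absorb the mean of $F$ into $\theta$. Let $\eta=c_0\varepsilon$, where $c_0$ is a small constant. We may assume that $\eta^5m$ is large, since otherwise the bound is trivial.

*Step P1.* In group $k$, divide $\lfloor\eta n_k\rfloor$ observations into blocks of size $\lceil8/\eta\rceil$, and let $t_k$ be the median of the block means. Chebyshev's and Hoeffding's inequalities give $|t_k-\mu_k|\le\sigma\sqrt\eta$, except with probability $Ce^{-c\eta^2m}$. Condition on such a $t_k$. For an observation $Y$ from group $k$, define

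$$
\nu_k(s)=\mathbb E\min\{(Y-t_k)^2/s^2,\ \eta^{-2}\}.
$$

Let $\widehat\nu_k$ be its empirical version from $\lfloor\eta n_k\rfloor$ further observations, and put

$$
s_k=\inf\{s\ge\sigma_0:\widehat\nu_k(s)\le1+2\eta\}.
$$

(A similar truncated moment sets the scale in Lee and Valiant 2022.) Both $\nu_k$ and $\widehat\nu_k$ are continuous and nonincreasing.

At any fixed $s$ with $\nu_k(s)\le2$, Bernstein's inequality gives $|\widehat\nu_k(s)-\nu_k(s)|<\eta$, except with probability $Ce^{-c\eta^5m}$. Apply this at $s=\max(\sigma,\sigma_0)$, where $\nu_k\le1+\eta$. If $\nu_k(\sigma_0)>1+3\eta$, apply it also at a solution of $\nu_k(s)=1+3\eta$. Outside the exceptional events, $s_*=\max_ks_k$ satisfies

$$
s_*\le\max(\sigma,\sigma_0),\qquad\nu_k(s_*)\le1+3\eta\quad\text{for all }k .
$$

Put $\tau^2=(1+\varepsilon)s_*^2$, and condition on a pilot sample with these properties.

*Step P2.* Let $\omega=\eta/s_*$ and $U=\omega(Y-t_k)$. Then

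$$
\mathbb E\min(U^2,1)\le(1+3\eta)\eta^2. \tag{A.3}
$$

Thus $w_1=\mathbb E\sin U=O(\eta)$ and $w_2=\mathbb E(1-\cos U)=O(\eta^2)$. There are fixed functions $h_1,h_2$, analytic near $\mathbf 0$, such that

$$
\arg\mathbb Ee^{\mathrm iU}=\arctan\frac{w_1}{1-w_2}=w_1\{1+w_1^2h_1(\mathbf w)+w_2h_2(\mathbf w)\}.
$$

Using independent copies $U_0,\ldots,U_3$, independent estimators from Lemma 1, and $\xi\sim\text{Bernoulli}(\eta)$, put

$$
W=\sin U_1\sin U_2\,\widehat h_1+(1-\cos U_3)\widehat h_2,\qquad V=\eta^{-1}\sin U_0\,(1+\xi W/\eta).
$$

Then $\mathbb EV=\eta^{-1}\arg\mathbb Ee^{\mathrm iU}$. Also $|W|\le C$ and, by (A.3), $\mathbb E|W|\le C\eta^2$. It follows that

$$
\mathbb EV^2\le1+C\eta,\qquad\mathbb E|V|^3\le C/\eta,\qquad|V|\le C/\eta^2 .
$$

*Step P3.* Apply Lemma 3 to copies of $V/\sqrt{1+C\eta}$, with $\gamma=\eta$, $\kappa=C/\eta$, and $\lambda=(1-C'\eta)n_k$. Take $C'$ large enough that (A.2) applies to the remaining sample. Undo the scaling, multiply by $s_*$, and add $t_k$. For small $c_0$, the result can be padded to variance $\tau^2/n_k$. It is then within $C\eta^{-1/4}e^{-c\eta^5m}$ of $\mathrm N(\mu_k+\zeta_k,\tau^2/n_k)$, where

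$$
\omega\zeta_k=\omega(t_k-\mu_k)+\arg\mathbb Ee^{\mathrm iU}\equiv\arg\int e^{\mathrm i\omega x}dF(x)\pmod{2\pi}.
$$

By (A.3), each interval $\{x:\omega|x-(t_k-\mu_k)|<1\}$ has $F$-probability greater than $1/2$. Any two of these intervals therefore intersect. Since $|\arg\mathbb Ee^{\mathrm iU}|<1$, we obtain $\omega|\zeta_k-\zeta_l|<4<2\pi$. Hence all the $\zeta_k$ are equal, and subtracting the baseline output completes the proof.

### Proof of Theorem 3

(a) Compare the parameter with all $\mu_k=0$ to the one with $\mu_1=m^{-1/2}$, $\mu_g=-m^{-1/2}$, and all other $\mu_k=0$. A location family with finite information is differentiable in quadratic mean (Hájek 1972). The Hellinger affinity of the two data laws therefore tends to $e^{-I(F)/4}$. The two target laws for $Z_1$ have affinity $e^{-1/(4v)}$. Randomized maps cannot decrease affinity, and affinity is uniformly continuous in total variation. Thus a vanishing error requires $v\ge1/I(F)$.

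(b) Pass to a subsequence on which $\log M\ge\Delta^2m$ for some $\Delta>0$. A *signal* gene has standard normal errors, $\mu_1=\Delta$, $\mu_g=-\Delta$, and all other means 0. A *null* gene has all means 0 and error density $\phi_1(1+th)$.

Here $h$ vanishes outside $[-1,1]$. On that interval it is the residual of $\cosh(\Delta x)$ after projection on $1,x,x^2$ in $L_2([-1,1],\phi_1)$. For small $t>0$, this defines a density with mean 0 and variance 1. Moreover,

$$
\int h(x)\{\phi_1(x-\Delta)+\phi_1(x+\Delta)\}\,dx>0 .
$$

The Kullback–Leibler divergence of the signal law from the null law is $mD_t$, where $D_0=\Delta^2$. By the last display, the derivative of $D_t$ at 0 is negative. Fix $t>0$, and then $a'$, $a$, and $\varepsilon>0$, such that

$$
D_t<a'<a<\Delta^2/(1+\varepsilon).
$$

Place one signal gene at a uniform position $J$ among the first $M'=\lfloor e^{am}\rfloor$ genes, and make all other genes null. Let $\mathrm{LR}$ be the one-gene likelihood ratio. Changing measure to the all-null law shows that any guess $\widehat J$ satisfies

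$$
\mathbb P\{\widehat J=J\}\le\mathbb P_{\rm signal}\{\mathrm{LR}>e^{a'm}\}+e^{a'm}/M'\to0,
$$

by the law of large numbers.

In the target model, the standardized first contrast of gene $J$ has mean $\{2m\Delta^2/(1+\varepsilon)\}^{1/2}$. The maximum of the other $M'-1$ is $(2am)^{1/2}\{1+o_p(1)\}$. The largest contrast therefore identifies $J$ with probability tending to 1. So the total variation distance, averaged over $J$, tends to 1.

### Proof of Corollary 1

The loss lies between 0 and $gM$. After padding, the distance of the array from its normal target is at most $2M\delta_m$ in (a), and at most $2CM\varepsilon^{-1}e^{-c\varepsilon^5m}$ in (b). Multiplying by $gM$ proves both statements, and (b) gives the upper bound in (c).

For the lower bound, take normal errors of variance $\sigma_0^2$, and choose each $\theta_j$ so that the expected grand mean is 0. The grand mean and the residuals then have known laws and are independent of the contrasts. The raw data can thus be simulated from the contrasts, so every rule for the raw data gives a normal-model rule with the same risk.

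### Proof of Theorem 4: Upper Bound

We first strengthen Lemma 3. Suppose that the $V_i$ are independent with common mean $u$, where $u^2\le1/2$, $\mathbb EV_i^2\le1$, and $|V_i|\le b$. Put $K=\lambda\gamma^3$. We show that for small $\gamma$ and large $K$, a randomized function of $V_1,\ldots,V_N$ is within $\gamma^{cK}$ of $\mathrm N(\sqrt\lambda\,u,1+3\gamma)$. Constants may depend on $b$.

Define $a_i,A_1,A_2$, and $f$ as in the proof of Lemma 3. Now let $\mathscr E=\{A_2\le1+\gamma\}$ and $R=\sqrt K/(64b)$. Lemma 2 applies on $\mathscr E$. With $h_0=\lambda\gamma/(2b^2)$, the inequality $e^x\le1+x+x^2$ on $[0,1]$ gives

$$
\mathbb P(\mathscr E^c)\le\mathbb E\exp\{h_0(A_2-1-\gamma)\}\le\exp\{-K/(4b^2\gamma)\}. \tag{A.4}
$$

*Repairing the kernel.* Let $\ell=\lfloor R^2/192\rfloor$ and $J=[-R/8,R/8]$. Let $\mathscr K(x,w)$ be the reproducing kernel of the polynomials of degree at most $\ell$ in $L_2(J)$. The Legendre polynomial of degree $j$ is bounded by 1 on $[-1,1]$ and by $(2|x|)^j$ outside. Hence, for $x\in J$ and $|w|\ge R/2$,

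$$
|\mathscr K(x,w)|\le\frac{4(\ell+1)^2}{R}\Big(\frac{16|w|}R\Big)^\ell\le\frac{4(\ell+1)^2}Re^{R|w|/12}. \tag{A.5}
$$

Define the linear operator

$$
Df(x)=\mathbb I\{x\in J\}\int_{|w|>R/2}\mathscr K(x,w)f(w)\,dw-\mathbb I\{|x|>R/2\}f(x).
$$

The moments of $Df$ of orders $0,\ldots,\ell$ vanish. On $\mathscr E$, its first term is at most $CR^2e^{-R^2/24}$ in absolute value, whereas $f\ge e^{-R^2/64}/7$ on $J$. Thus $f+Df$ is a probability density for large $R$. The same estimates give $\int|Df(w)|e^{R|w|/12}dw\le1$. Writing a hat for the Fourier transform, Taylor's theorem yields

$$
|\widehat{Df}(x)|\le(12|x|/R)^{\ell+1}. \tag{A.6}
$$

On $\mathscr E$, draw $W$ from $f+Df$ and return $A_1+\sqrt\gamma\,W$ plus independent $\mathrm N(0,1+2\gamma-A_2)$ noise. On $\mathscr E^c$, return a $\mathrm N(0,\gamma)$ variable. Let $\chi$ be the characteristic function of the output, and $\chi_0$ that of the target. Both are bounded by $e^{-\gamma t^2/2}$. Put

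$$
U_t=\exp\{\mathrm itA_1-(1+2\gamma-A_2)t^2/2\}.
$$

Then $U_t\widehat f(\sqrt\gamma\,t)=e^{-(1+3\gamma)t^2/2}\prod(1+\mathrm ita_i)$. This has mean $\chi_0(t)$ and second absolute moment at most 1. Consequently,

$$
|\chi(t)-\chi_0(t)|\le2\mathbb P(\mathscr E^c)^{1/2}+\big|\mathbb E\{\mathbb I_{\mathscr E}U_t\widehat{Df}(\sqrt\gamma\,t)\}\big|. \tag{A.7}
$$

*Low frequencies.* Suppose that $t^2\le K\gamma^{-1/2}$. Since $|U_t|\le1$ on $\mathscr E$, (A.6) bounds the last term by $(768b\gamma^{1/4})^{\ell+1}\le\gamma^{cK}$.

*Intermediate frequencies.* Suppose that $K\gamma^{-1/2}\le t^2\le K\gamma^{-9/8}$ and $x^2\le K\gamma^{-1/8}$. We have

$$
U_t\widehat f(x)=e^{-(1+2\gamma)t^2/2-x^2/2}\prod_{i\le N}(1+\mathrm ita_i)\exp\{r(xa_i/\sqrt\gamma)-r(ta_i)\}.
$$

Both arguments of $r$ are at most $b\gamma^{15/16}$ in absolute value. The expectation of each factor therefore has modulus at most $1+t^2u^2/(2\lambda)+C\gamma^{45/16}$. Averaging over $N$ gives

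$$
|\mathbb E\,U_t\widehat f(x)|\le\exp(-t^2/4+CK\gamma^{-3/16})\le\exp(-K\gamma^{-1/2}/8).
$$

Since $t^2/2\le h_0$, the last bound in (A.4) also bounds $\mathbb E\{\mathbb I_{\mathscr E^c}|U_t|\}$. Moreover, $|\widehat f(x)|\le e^{-x^2/2}$ for every $x$.

Put $\bar f_t(w)=\mathbb E\{\mathbb I_{\mathscr E}U_tf(w)\}$. Fourier inversion, split at $x^2=K\gamma^{-1/8}$, now gives

$$
\sup_w|\bar f_t(w)|\le\eta_0:=C\exp(-K\gamma^{-1/8}/2).
$$

For $|w|\ge R/2$, Lemma 2 also gives $|\bar f_t(w)|\le e^{-R|w|/6}$, and hence $|\bar f_t(w)|\le\eta_0^{1/4}e^{-R|w|/8}$. By linearity of $D$ and (A.5), the last term of (A.7) is at most $\|D\bar f_t\|_1\le C\eta_0^{1/4}\le\gamma^{cK}$.

*Completion.* For $t^2>K\gamma^{-9/8}$, use $|\chi-\chi_0|\le2e^{-\gamma t^2/2}$. Altogether $\int|\chi-\chi_0|\le\gamma^{cK}$, because powers of $K$ and $1/\gamma$ can be absorbed when $K$ is large. The output density thus differs uniformly from the target density $\phi$ by at most $\gamma^{cK}$. Their total variation distance is at most

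$$
\int\min(\phi,\gamma^{cK})\le\gamma^{cK/2}\int\sqrt\phi ,
$$

which proves the strengthened lemma.

Now take $\sigma=1$. In group $k$, let $t_k$ be the mean of $\lceil\varepsilon m/10\rceil$ observations. By Hoeffding's inequality, $(t_k-\mu_k)^2\le\varepsilon/10$ except with probability $2e^{-c\varepsilon^2m}$. Apply the foregoing result to the remaining observations, with

$$
V_i=\frac{Y_i-t_k}{\sqrt{1+\varepsilon/10}},\qquad b=B+1,\qquad\gamma=\varepsilon/10,\qquad\lambda=(1-\varepsilon/4)m .
$$

The sample runs out with probability at most $e^{-c\varepsilon^2m}$. Undo the scaling, add $t_k$, pad to variance $(1+\varepsilon)/m$, and subtract the baseline output. The total error is at most $g(\gamma^{cK}+3e^{-c\varepsilon^2m})$, which gives the upper bound.

### Proof of Theorem 4: Lower Bound

Let $p_0=1/3$, and rescale so that $\sigma^2=2/9$. For $p\in[p_0-1/10,p_0]$, let group 1 consist of Bernoulli$(p)$ variables, and let the baseline consist of negatives of such variables. Let all other observations be 0. These laws are permitted, and $\beta_1=2p$.

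Put $n=2m$, and let $X\sim\text{binomial}(n,p)$ be the total number of successes. A statistic $\mathbf Z$ with worst-case distance $\delta$ gives a variable $mZ_1-np_0$ within $\delta$ of $\mathrm N(n(p-p_0),v)$, where $v=2(1+\varepsilon)n/9\le n/2$. Set

$$
K=n\varepsilon^3,\qquad L=AK\log(1/\varepsilon),\qquad\rho=\sqrt{L/n},
$$

where $A$ is a large absolute constant chosen below. Take $\varepsilon_0$ small enough that $\rho\le1/10$. We suppose that $\delta\le e^{-L}$ and derive a contradiction.

*Analytic continuation.* Let $S$ be $mZ_1-np_0$ clipped to $[-3n\rho,3n\rho]$. For complex $|s|\le\alpha\rho$, where $\alpha\le1/6$, put

$$
E(p,s)=\mathbb E_pe^{sS}-\exp\{sn(p-p_0)+vs^2/2\}.
$$

For $p\in[p_0-\rho,p_0]$, the target puts mass at most $2e^{-4L}$ outside the clipping interval. Also $|e^{sS}|\le e^{3\alpha L}$. Using the Cauchy–Schwarz inequality for the normal tail, we obtain $|E(p,s)|\le6e^{-L/2}$ on this segment.

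The expectation $\mathbb E_pe^{sS}$ is a polynomial in $p$. For complex $|p-p_0|\le\rho$, its binomial weights have total modulus $(|p|+|1-p|)^n\le e^{3L}$. Thus $|E(p,s)|\le6e^{4L}$ on this disk.

Apply the two-constants theorem (Ransford 1995, sec. 4.3) to the disk slit along $[p_0-\rho,p_0]$. It gives

$$
|E(p,s)|\le6\exp\{-\omega L/2+4(1-\omega)L\},
$$

where $\omega$ is the harmonic measure of the slit seen from $p$. This measure depends only on $(p-p_0)/\rho$, and it tends to 1 as that ratio tends to 0. For a small absolute $\alpha$, therefore, $|E(p,s)|\le6e^{-L/4}$ whenever $|p-p_0|\le\alpha\rho$.

Let $\Lambda(s)=sp_0+\log(1-p_0+p_0e^{-s})$ and $p(s)=p_0-\Lambda'(s)$. For small $s$, we have $|\Lambda(s)|\le|s|^2$ and $|p(s)-p_0|\le|s|$. Put $W=S-(X-np_0)$. Exponential tilting gives

$$
\mathbb E_{p_0}e^{sW}=e^{n\Lambda(s)}\,\mathbb E_{p(s)}e^{sS}.
$$

It follows that

$$
|\mathbb E_{p_0}e^{sW}-G(s)|\le6e^{-L/5},\qquad|s|\le\alpha\rho, \tag{A.8}
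$$

where

$$
\log G(s)=n\{\Lambda(s)-s\Lambda'(s)\}+vs^2/2=n\{\varepsilon s^2/9+2s^3/81+O(s^4)\}.
$$

*A negative square.* Put $s_0=-3\varepsilon$. Then $\log G(s_0)=K\{1/3+O(\varepsilon)\}$ and $\log G(2s_0)=K\{-4/3+O(\varepsilon)\}$. Write $G(s)=\sum_jG_js^j$. For $K\ge4$ and small $\varepsilon$,

$$
\sum_{j\ge1}(2^j-2)G_js_0^j=G(2s_0)-2G(s_0)+1\le-1 . \tag{A.9}
$$

On $|s|=12\varepsilon$ we have $|G(s)|\le e^{CK}$. Cauchy's estimate gives $|G_j||2s_0|^j\le e^{CK}2^{-j}$. Choose $\ell=\lceil C'K\rceil$ so that $e^{CK}2^{-\ell}\le1/2$. The constant $C'$ does not depend on $A$. Expand

$$
\Big\{\sum_{j=1}^\ell\frac{(s_0w)^j}{j!}\Big\}^2=\sum_{j=1}^{2\ell}c_j\frac{(s_0w)^j}{j!}.
$$

Here $0\le c_j\le2^j$, and $c_j=2^j-2$ for $j\le\ell$. By (A.9) and the choice of $\ell$, we have $\sum_{j=1}^{2\ell}c_jG_js_0^j\le-1/2$.

Cauchy's estimate applied to (A.8) gives

$$
|\mathbb E_{p_0}W^j/j!-G_j|\le6e^{-L/5}(\alpha\rho)^{-j}.
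$$

Because $\rho\ge\varepsilon^{3/2}$, we have $2|s_0|/(\alpha\rho)\le1/\varepsilon$ for small $\varepsilon$. Evaluating the square at $W$ and taking expectations yields

$$
0\le-\tfrac12+12\,\ell\,\varepsilon^{-2\ell}e^{-L/5}.
$$

Since $\ell=\lceil C'K\rceil$ and $L=AK\log(1/\varepsilon)$, this is false for large $A$. Hence $\delta>e^{-L}$, which proves the lower bound.
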